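\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{\textbf{Trap dynamics on tree-like networks:\\
a sharp temperature threshold for local spectra}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bouchaud's trap model at temperature $T$, a walker hops on a network whose nodes
have independent lifetimes with tail $\tau^{-T}$. Margiotta, K\"uhn and Sollich
predicted that the local density of states at a node of lifetime $\tau$ is
proportional to $\tau|\lambda|^T$ at small relaxation rates $|\lambda|$, on any
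sparse and locally tree-like network. We study this prediction for a fixed node,
averaging over the other lifetimes, and show that its range of validity ends at
$T_*=(1+\sqrt3)/2$. For $T<T_*$ the law holds pointwise in $\lambda$, with an
explicit amplitude, almost surely on every transient unimodular random tree of
finite mean degree. For all $T>T_*$ it fails at every node of one such tree, the
limit of random regular graphs with dangling chains. For $T_*\le T<2$ the best
exponent that holds throughout this class of networks is $1+1/(2T)$, up to an
arbitrarily small loss. As long as $T<3/2$, the failure does not affect the leading
long time behaviour of the return probability.
\end{abstract}

\section{Introduction}

The trap model \cite{Bouchaud} describes a glass as a point that jumps between
energy minima. Exponentially distributed depths give the minima lifetimes with tail
$\tau^{-T}$, and the mean lifetime is finite only above the glass temperature
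$T=1$. When all minima are connected to each other, the relaxation spectrum is
understood rigorously \cite{BF}. Sparse connectivity was studied with the cavity
method by Margiotta, K\"uhn and Sollich \cite{MKS18,MKS}. In \cite{MKS} they found
that the local density of states (DOS) and the return probability of a node with
lifetime $\tau$ behave as
\begin{equation}\label{eq:law}
\rho(\lambda|\tau)\propto\tau|\lambda|^T\quad(\lambda\to0),\qquad
P_\tau(t)\propto\tau\,t^{-1-T}\quad(t\to\infty).
\end{equation}
They explained these laws by a single deep trap next to the node. Their evidence is
numerical, supported by an approximation that keeps the disorder of one shell of
neighbours. On this basis they proposed that \eqref{eq:law} extends to all sparse
and locally tree-like networks, including those with correlated degrees.

The closest rigorous results concern the time domain. Return probabilities have been
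studied for the trap model on the line \cite{ACK}, and the effect of a single trap
is well known for random conductances \cite{BBHK}. Without traps, the return
probability on supercritical Galton--Watson trees decays at least as a stretched
exponential \cite{HMT}. Long chains of nodes can produce power laws instead, as in
the trees of \cite[\S4.4]{Lee} and the brushes of \cite{JS}. Information of this
kind controls the spectrum only after integration over $\lambda$. The first law in
\eqref{eq:law} is a stronger assertion, because it excludes narrow peaks. We know of
no earlier proof of it, even on the regular tree. The classical Wegner estimate
\cite{Wegner} is pointwise, but here it gives a bound of order $1/|\lambda|$.

In this work we determine how far the spectral law extends. We fix a node and
average over the lifetimes of all the others. For
\[
T<T_*=\frac{1+\sqrt3}{2}=1.366\ldots
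\]
we prove the law, with its exact amplitude, on every transient local limit of sparse
tree-like networks (Theorem~\ref{thm:law} and Proposition~\ref{prop:trees}). We then
construct one such network, with degrees at most four, on which it fails for all
$T>T_*$ (Theorem~\ref{thm:chains}).

The value of $T_*$ has a simple explanation. A dangling chain of $n$ nodes carries a
mode with $|\lambda|\approx n^{-2}$ and weight $n^{-3}$ at the foot of the chain.
Such chains can have a density of almost $1/n$. The nearest one is then attenuated
by a factor of about $1/n$ in amplitude at a typical node, where its mode has weight
$n^{-5}$. For $1<T<2$ the lifetimes along the chain average out, and the eigenvalue
fluctuates only by a relative amount $n^{1/T-1}$. The result is a peak of height
$n^{-2-1/T}\approx|\lambda|^{1+1/(2T)}$. It rises above the background $|\lambda|^T$
when $T>1+1/(2T)$, that is, when $T>T_*$. Most of our effort goes into proving that
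no other geometry produces higher peaks.

The proof uses spectral averaging over one variable \cite{Wegner,SW} and along a
line \cite{CH}. Averaging over a common shift of many independent variables is an
idea found in \cite{Chul}. Controlling a slow mode by its values on a sparse set is
familiar from Wegner estimates for trimmed Anderson models \cite{EK}. Here the
sparse set consists of traps of a suitable depth, and we reach it by stopping a
random walk. This gives a bound that is uniform over all networks.

Section~\ref{sec:model} introduces the model and the class of networks. The spectral
law is proved in section~\ref{sec:dos}, and the counterexample is constructed in
section~\ref{sec:chains}. Section~\ref{sec:return} treats the return probability and
section~\ref{sec:end} lists what remains open. Two averaging lemmas and an estimate
on trees are proved in the appendices.

\section{Trap model and Green function}\label{sec:model}

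A \emph{network} is an infinite connected graph with node set $V$ and finite degrees
$k_x$. The lifetimes $\tau_x$ are independent, with density
\[
\rho_\tau(\tau)=T\tau^{-1-T},\qquad \tau\ge1 .
\]
The walker leaves $x$ along each edge at rate $1/\tau_x$. In \cite{MKS} this rate is
divided by the mean connectivity $c$, which multiplies the amplitudes below by
$c^{1+T}$. We write
\[
(L\varphi)(x)=k_x\varphi(x)-\sum_{x'\sim x}\varphi(x'),\qquad
\En(\varphi)=(\varphi,L\varphi),\qquad \bt=\mathrm{diag}(\tau_x).
\]
The master operator is $-L\bt^{-1}$. On a finite set $D\subset V$ with absorbing
boundary its eigenvalues are $\lambda_\alpha=-s_\alpha$, where
\begin{equation}\label{eq:modes}
L_D\psi_\alpha=s_\alpha\bt\psi_\alpha,\qquad
(\psi_\alpha,\bt\psi_{\alpha'})=\delta_{\alpha\alpha'} .
\end{equation}
Here $L_D$ is the restriction of the matrix $L$ to $D$, and $\psi_\alpha=0$ outside
$D$. The local DOS at a node $o$ is the probability measure
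$\tau_o\sum_\alpha\psi_\alpha(o)^2\delta(\lambda+s_\alpha)$. Its Laplace transform
is the return probability, which increases with $D$. Hence the measure converges
weakly as $D\uparrow V$.

We denote by $\rho(\lambda|\tau)$ the average of this limit over
$(\tau_x)_{x\ne o}$, with $\tau_o=\tau$ held fixed, and by $P_\tau(t)$ its Laplace
transform. \emph{The network and the node $o$ are not averaged over.} On the regular
tree this agrees with the definition in \cite{MKS}. On irregular networks \cite{MKS}
also averages over nodes. We show at the end of section~\ref{sec:chains} that the
law cannot hold in general for that further average.

Let $Y$ be the walk with generator $-L$, and let $g(x,x')$ be the mean total time it
spends at $x'$ when started from $x$. Since $\int_0^\infty P_\tau(t)\,dt=\tau
g(o,o)$, the laws \eqref{eq:law} can hold only if the network is transient. In that
case $h(x,x')=g(x,x')/g(x',x')$ is the probability of ever reaching $x'$ from $x$.
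We use the standard fact that $g(x,x)\ge1/k_x$ is the effective resistance from $x$
to infinity \cite{LP}. Our only assumption on the geometry is
\begin{equation}\tag{G}\label{G}
\sum_{x}\big(k_x\,g(o,x)\big)^p<\infty\qquad\text{for every }p>1 .
\end{equation}
It does not depend on $o$, because $g(o,x)\ge h(o,y)g(y,x)$.

Condition \eqref{G} covers the networks we are interested in. A sequence of finite,
locally tree-like networks, seen from a uniformly chosen node, has as its local
limit a \emph{unimodular} random rooted tree \cite{AL}. This means that
\begin{equation}\label{eq:mtp}
\E\sum_x m(o,x)=\E\sum_x m(x,o)
\end{equation}
for every nonnegative measurable function $m$ of a tree with two marked nodes that
is invariant under isomorphisms. No independence between degrees is assumed.

\begin{proposition}\label{prop:trees}
A unimodular random tree with finite mean degree satisfies \eqref{G} almost surely
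on the event that it is transient.
\end{proposition}

The proof is in appendix~\ref{app:trees}. An infinite ergodic unimodular tree with
finite mean degree greater than two is transient \cite[\S4]{AL}. Examples are the
limits of random regular graphs of degree at least three, and of the giant
components of Erd\H{o}s--R\'enyi graphs and of configuration models with finite mean
degree.

\section{Local DOS}\label{sec:dos}

\begin{theorem}\label{thm:law}
Let the network satisfy \eqref{G}, and let $0<T<2$. For every node $o$ and every
$\tau\ge1$, the local DOS has a density near $\lambda=0$, which can be chosen so
that the following holds as $\lambda\uparrow0$.
\begin{enumerate}
\item[(i)] If $T<T_*$, then
\begin{equation}\label{eq:main}
\rho(\lambda|\tau)=\big(1+o(1)\big)\,TB\,\tau|\lambda|^T,\qquad
B=\sum_{x\ne o}g(o,x)^2g(x,x)^{T-1}<\infty .
\end{equation}
\item[(ii)] If $T_*\le T<2$, then $\rho(\lambda|\tau)=O(|\lambda|^a)$ for every
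$a<1+1/(2T)$.
\end{enumerate}
\end{theorem}

On the $c$-regular tree, $g(o,x)=\frac{c-1}{c(c-2)}(c-1)^{-d(o,x)}$, where $d$ is
the graph distance. In the time units of \cite{MKS}, the neighbours of $o$
contribute $Tc(c-1)^{T-1}(c-2)^{-T-1}$ to the amplitude. This is exactly the
approximation obtained there. The more distant shells contribute at the same order,
and multiply it by $(c-1)/(c-2)$.

We prove bounds for finite $D$ that are uniform in $D$. Throughout,
$\theta=\min(T,1)$, and $C$ denotes constants that do not depend on $s$ or $D$.

\subsection{Averaging over lifetimes}

It will be useful to allow an extra potential $q$ at one fixed node $z$. We replace
$L_D$ in \eqref{eq:modes} by $L_D-q\,\delta_z\delta_z^{\rm T}$ and consider two
cases. In the \emph{original model} $q=0$. In the \emph{auxiliary model} $q$ is an
independent standard Cauchy variable. The latter is needed only to identify the
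amplitude.

For a nonnegative function $\Psi$ of a rate $s>0$, a mode $\psi$ and the disorder,
define the measure
\[
\av{\Psi}=\E\sum_{\alpha:\,s_\alpha>0}\Psi(s_\alpha,\psi_\alpha)\,\delta(s-s_\alpha).
\]
A statement such as $\av{\Psi}\le H(s)$ means that this measure is at most
$H(s)\,ds$. Our aim is to estimate $\av{\psi(o)^2}$. For $x\ne o$ the variable
$v_x=s\tau_x$ has density
\[
f(v)=Ts^Tv^{-1-T}\mathbf 1\{v\ge s\}.
\]
Let $G=(L_D-q\,\delta_z\delta_z^{\rm T}-s\bt)^{-1}$. By the Schur complement
formula, the number $\Sigma_x=v_x+1/G_{xx}$ and the vector $G_{\cdot x}/G_{xx}$ do
not depend on $\tau_x$.

\begin{lemma}\label{lem:one}
Let $x\in D\setminus\{o\}$, and let $\chi\ge0$ depend on $s$, the disorder and
$\psi/\psi(x)$. Then
\begin{equation}\label{eq:one}
\av{\chi\,\psi(x)^2}=\E\big[f(\Sigma_x)\,\chi\big],
\end{equation}
where on the right $\chi$ is evaluated at $v_x=\Sigma_x$ and
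$\psi/\psi(x)=G_{\cdot x}/G_{xx}$. This holds for any density $f$ of $v_x$. In the
auxiliary model we also have
\begin{equation}\label{eq:cauchy}
\av{\chi\,\psi(z)^2}=\E\Big[\frac{G_{zz}^2}{\pi(1+G_{zz}^2)}\,\chi\Big].
\end{equation}
Here $G$ is the resolvent at $q=0$, and $\chi$ is evaluated at $q=1/G_{zz}$ and
$\psi/\psi(z)=G_{\cdot z}/G_{zz}$. The two identities hold conditionally on all
variables other than $\tau_x$ and $q$, respectively.
\end{lemma}

In particular $\av{\psi(x)^2}\le T/s$. The next lemma says that an average of $\psi$
over many nodes is much smaller than this bound suggests.

\begin{lemma}\label{lem:many}
Let $A\subset D\setminus\{o\}$, and condition on all variables except
$(\tau_x)_{x\in A}$. For every real vector $a$ supported on $A$, which may depend on
$s$,
\[
\av{(a,\psi)^2}\le C s^{-1}\,\|a\|_1^{5/3}\,\|a\|_\infty^{1/3},
\]
where $C$ depends only on $T$.
\end{lemma}

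Both lemmas are proved in appendix~\ref{app:avg}. The third lemma is the source of
the exponent $1/(2T)$. It holds on every network, without \eqref{G}. Fix
\begin{equation}\label{eq:kappa}
0<\kappa<\frac1{2\max(T,1)},\qquad b=s^{-\kappa}.
\end{equation}
We call a node \emph{deep} if $\tau_x\ge b$, and \emph{shallow} otherwise.

\begin{lemma}\label{lem:wegner}
Freeze the lifetimes of at most three nodes, including $o$, at values below $b$.
Then in both models, for every node $x$ and all $s<s_0$,
\[
\av{\psi(x)^2}\le\frac{C}{sb}.
\]
The constants $C$ and $s_0$ depend only on $T$ and $\kappa$.
\end{lemma}

\begin{proof}
Choose $\nu$ with $\kappa\max(T,1)<\nu<1/2$, and put $m=\lceil s^{-\nu}\rceil$ and
$N=m+5$. Run $Y$ from $x$ on the infinite network, independently of the disorder,
and write $\mathbf E_x$ for its expectation. Let $x_1=x,x_2,\dots$ be the distinct
nodes that it visits, in order. Let $J$ be the first $j$ such that $x_j$ is not
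frozen and
\[
x_j\text{ is deep}\qquad\text{or}\qquad\sum_{i<j}\tau_{x_i}>m .
\]
In the auxiliary model we also stop as soon as $x_j=z$. Then $J\le N$, and
$\sum_{i<J}\tau_{x_i}\le m+4b\le2m$ for small $s$.

Let $\ell$ be the largest total time that $Y$ spends at one node before reaching
$x_N$. The time spent at $x_i$ before the walk gets to distance $N$ from $x_i$ is
exponential. Its mean is an effective resistance, and is at most $N$. Hence
$\mathbf E_xe^{\ell/(2N)}\le2N$. Since $\nu<1/2$, Jensen's inequality gives, for
small $s$,
\[
\mathbf E_xe^{4sm\ell}\le(2N)^{8smN}\le2 .
\]

Let $\psi$ be a mode with rate $s$. The process
$\psi(Y_t)\exp(s\int_0^t\tau_{Y_r}dr)$ is a martingale until $Y$ reaches $x_J$ or
leaves $D$, and it vanishes in the second case. Up to that time the exponential is
at most $e^{2sm\ell}$. Optional stopping and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:stop}
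\psi(x)^2\le2\,\mathbf E_x\psi(x_J)^2 .
\end{equation}

Now fix the sequence $(x_j)$ and average over the disorder, according to the reason
for stopping. The event $\{J\ge j\}$ does not depend on $\tau_{x_j}$, and
$\E J\le b^T+3$. By \eqref{eq:one}, stopping at a deep node contributes at most
\[
\sum_j\Pp(J\ge j)\sup_{v\ge sb}f(v)\le(b^T+3)\,\frac{T}{s\,b^{1+T}}\le\frac C{sb}.
\]
Stopping at $z$ contributes at most $1/\pi$, by \eqref{eq:cauchy}.

Finally, the events that the walk stops at $x_j$ with $\sum_{i<j}\tau_{x_i}>m$ are
disjoint, and the $j$th does not depend on $\tau_{x_j}$. Together they contribute at
most $(T/s)\,\Pp(\xi>m-3b)$. Here $\xi$ is the sum of an independent sequence of
lifetimes before its first deep term. We have
$\E\xi=b^T\E[\tau_1;\tau_1<b]\le Cb^{\max(T,1)}\log b$. Restarting the sum whenever
it has gained more than $2\E\xi$ shows that $\Pp\big(\xi>n(2\E\xi+b)\big)\le2^{-n}$.
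By the choice of $\nu$, the last contribution is smaller than every power of $s$.
\end{proof}

\subsection{Decomposition of the slow modes}\label{sec:decomp}

Assume \eqref{G}. Fix a node $y$, and write $g_x=g(y,x)$ and $\phi_x=k_xg_x$. We
will express $\psi(y)$ through the traps that can resonate at rate $s$. All other
traps will be absorbed into the Green function.

The set $\{x':g_{x'}\ge g_x\}$ has at most $Cg_x^{-5/4}$ elements by \eqref{G}. By
the maximum principle it is connected and contains $y$. The triangle inequality for
resistances gives
\begin{equation}\label{eq:gxx}
g(x,x)\le g(y,y)+d(y,x)\le Cg_x^{-5/4}.
\end{equation}
Together with $g(x,x)\ge1/k_x$, this shows that $B<\infty$ for $T<3/2$. It also lets
us fix $\delta>0$ such that
\[
u_x=\delta\,g_x^{5/2}\qquad\text{satisfies}\qquad\sum_xu_x\,g(x,x)\le\tfrac12 .
\]
In particular $u_x\le k_x/2$. Since $g(y,x')g(x',x)\le g(x',x')g(y,x)$, we get
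\begin{equation}\label{eq:3g}
\sum_{x'}g(y,x')\,u_{x'}\,g(x',x)\le\tfrac12\,g_x .
\end{equation}
Summing over nearest-neighbour paths $\gamma$ from $y$ to $x$ therefore gives
\begin{equation}\label{eq:paths}
\sum_{\gamma}\prod_i\frac1{k_{\gamma_i}-u_{\gamma_i}}
=\sum_{n\ge0}\big[g(ug)^n\big](y,x)\le2g_x .
\end{equation}
By connectedness, the path series converges for every pair of endpoints.

Let $\Lambda=\{x:\phi_x>s^{12}\}$, and let $\partial\Lambda$ be its outer boundary.
We take $D\supset\Lambda\cup\partial\Lambda$, and $s$ so small that
$o,y,z\in\Lambda$. By \eqref{G}, for every $\varepsilon>0$,
\begin{equation}\label{eq:Phi}
\Phi:=\sum_{x\in\Lambda}\phi_x\le C_\varepsilon s^{-\varepsilon}.
\end{equation}
A node $x\in\Lambda$ is \emph{active} if $u_x<v_x<2k_x$. For small $s$, the node $o$
is shallow and not active. Let $v^0_x=0$ at active nodes and $v^0_x=v_x$ elsewhere.
Then $|k_x-v_x^0|\ge k_x-u_x$. So $\tilde g=(L_\Lambda-v^0)^{-1}$ exists, and its
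path expansion is dominated by \eqref{eq:paths}. Dominated convergence over paths
gives
\begin{equation}\label{eq:gtilde}
|\tilde g(y,x)|\le2g_x,\qquad
\tilde g(y,z)\to g(y,z)\quad\text{in probability as }s\to0 .
\end{equation}

\begin{proposition}\label{prop:decomp}
Assume \eqref{G}, \eqref{eq:kappa} and $T<2$, and let $F\subset V$ be finite. In
both models, every mode with small rate $s>0$ satisfies
\begin{equation}\label{eq:decomp}
\big|\psi(y)-q\,\tilde g(y,z)\psi(z)\big|
\le4\sum_{x\in F\ \mathrm{active}}\phi_x|\psi(x)|+R,
\end{equation}
where $R\ge0$ and, for every $\varepsilon>0$,
\begin{equation}\label{eq:R}
\av{R^2}\le C_\varepsilon\,s^{(1+\kappa)\theta-\varepsilon}
+C\,s^{\min(T,T_*)}\sum_{x\notin F}\phi_x^{21/20}.
\end{equation}
The constants do not depend on $F$.
\end{proposition}

\begin{proof}
Applying $\tilde g$ to the eigenvalue equation on $\Lambda$ gives
\[
\psi(y)-q\,\tilde g(y,z)\psi(z)
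=\sum_{x\ \mathrm{active}}\tilde g(y,x)\,v_x\psi(x)+(a,\psi),
\]
where $a_{x'}=\sum_{x\in\Lambda,\,x\sim x'}\tilde g(y,x)$ for
$x'\in\partial\Lambda$. Thus \eqref{eq:decomp} holds with
$R=|(a,\psi)|+2R_{\rm d}+2R_{\rm s}$. Here $R_{\rm d}$ and $R_{\rm s}$ are the sums
of $g_xv_x|\psi(x)|$ over the active nodes outside $F$ that are deep and shallow,
respectively.

\emph{The boundary term.} The vector $a$ does not depend on the lifetimes in
$\partial\Lambda$, and $\|a\|_1\le2\Phi$. Since $g(y,\cdot)$ is harmonic away from
$y$, we also have $|a_{x'}|\le2\phi_{x'}\le2s^{12}$. We apply Lemma~\ref{lem:many}
on each interval of rates on which $\Lambda$ is constant. It gives
$\av{(a,\psi)^2}\le C\Phi^{5/3}s^3$, which is negligible.

For each of the other two sums, let $I_x$ be the indicator that $x$ occurs in it.
This depends only on $s$ and $\tau_x$. The square of the sum is at most
\begin{equation}\label{eq:square}
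\sum_{x,x'}g_xg_{x'}\,v_xv_{x'}I_xI_{x'}\,\psi(x)^2 .
\end{equation}

\emph{The deep nodes.} We apply \eqref{eq:one} at $x$, using
\[
\sup_{v\ge sb}vf(v)=Tb^{-T},\qquad
\E[v_{x'}I_{x'}]\le2k_{x'}\E\min(v_{x'},1)\le Ck_{x'}s^\theta\log(1/s).
\]
The terms of \eqref{eq:square} with $x\ne x'$ then contribute at most
$C\Phi^2b^{-T}s^\theta\log(1/s)$. The diagonal term at $x$ is at most
\begin{equation}\label{eq:diag1}
Ts^Tg_x^2\,\sup\big\{v^{1-T}:\ \max(u_x,sb)\le v\le2k_x\big\}.
\end{equation}

\emph{The shallow nodes.} We condition on $\tau_x$ and $\tau_{x'}$ and apply
Lemma~\ref{lem:wegner}. We have $\E[v_xI_x]\le Csb^{1-\theta}\log b$. The terms with
$x\ne x'$ therefore contribute at most
\begin{equation}\label{eq:critical}
\frac{C}{sb}\,\Phi^2\big(sb^{1-\theta}\log b\big)^2
=C\Phi^2\,s^\theta b^{-\theta}(sb)^{1-\theta}\log^2b .
\end{equation}
The diagonal term at $x$ vanishes unless $u_x<sb$. In that case
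$\E[v_x^2I_x]\le Cs^2b^{2-T}$ bounds it by
\begin{equation}\label{eq:diag2}
Cs^Tg_x^2\,(sb)^{1-T}.
\end{equation}

\emph{Summation.} By \eqref{eq:Phi}, both off-diagonal contributions are bounded by
the first term of \eqref{eq:R}. If $T\le1$, then \eqref{eq:diag1} and
\eqref{eq:diag2} are at most $Cs^Tg_x^2k_x\le Cs^T\phi_x^2$. If $T>1$, put
$T'=\min(T,T_*)$. Both are then at most
\[
Cs^Tg_x^2\max(u_x,sb)^{1-T}\le Cs^{T'}g_x^2u_x^{1-T'}\le Cs^{T'}\phi_x^{21/20},
\]
because $sb\ge s$ and $2-\frac52(T_*-1)>\frac{21}{20}$. Summing over $x\notin F$
proves \eqref{eq:R}.
\end{proof}

\subsection{The amplitude}\label{sec:amp}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Fix a sequence of finite sets $D\uparrow V$. Limits as $s\to0$ will be taken outside
a Lebesgue null set. They are uniform over those $D$ that contain the finitely many
sets $\Lambda\cup\partial\Lambda$ in use. On any compact interval of small positive
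rates, the resulting bounds on the density hold for all large $D$. They therefore
pass to the weak limit. The limit has no atom at zero, by transience.

For (ii), apply Proposition~\ref{prop:decomp} to the original model, with $y=o$,
$F=\emptyset$ and $\kappa$ close to $1/(2T)$. Since $1+1/(2T)\le T_*$, this gives
the claim.

For (i), take $\kappa=T_*-1=1/(2T_*)$. For $T<T_*$ this choice satisfies both
\eqref{eq:kappa} and $(1+\kappa)\theta>T$. Hence
\begin{equation}\label{eq:Rsmall}
\limsup_{s\to0}s^{-T}\av{R^2}\le C\sum_{x\notin F}\phi_x^{21/20}.
\end{equation}

We first show that the resolvent of the original model converges to $g$. Apply
Proposition~\ref{prop:decomp} to the auxiliary model with $F=\emptyset$. Evaluate
the square of the left side of \eqref{eq:decomp} by \eqref{eq:cauchy}, discarding
modes with $\psi(z)=0$. This gives
\[
\E\,\frac{\big(G_{yz}-\tilde g(y,z)\big)^2}{1+G_{zz}^2}\le Cs^T .
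\]
Taking $y=z$ and using \eqref{eq:gtilde}, we find that $G_{zz}\to g(z,z)$ in
probability. It then follows that $G_{yz}\to g(y,z)$ for every $y$. For each fixed
$x\ne o$ we obtain
\begin{equation}\label{eq:conv}
\Sigma_x\to\frac1{g(x,x)},\qquad
r_x:=\frac{G_{ox}}{G_{xx}}\to\frac{g(o,x)}{g(x,x)}\qquad\text{in probability.}
\end{equation}
Consequently $s^{-T}r_x^2f(\Sigma_x)\to Tg(o,x)^2g(x,x)^{T-1}$ in probability.

Now return to the original model, with $y=o$ and a finite set $F\not\ni o$. The
events that $x$ has the strictly largest lifetime in $F$ are disjoint. By
\eqref{eq:one},
\[
\av{\psi(o)^2}\ge\sum_{x\in F}
\E\Big[r_x^2f(\Sigma_x);\ \Sigma_x>\max_{x'\in F\setminus\{x\}}v_{x'}\Big].
\]
Fatou's lemma, followed by $F\uparrow V\setminus\{o\}$, gives
$\liminf s^{-T}\av{\psi(o)^2}\ge TB$.

For the upper bound put $K=8\sum_{x\in F}\phi_x$. By \eqref{eq:decomp}, either
$|\psi(o)|\le2R$, or $|\psi(o)|\le K|\psi(x)|$ for some active $x\in F$. Therefore
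\[
\av{\psi(o)^2}\le4\av{R^2}
+\sum_{x\in F}\E\big[\min(r_x^2,K^2)f(\Sigma_x);\ \Sigma_x>u_x\big].
\]
After division by $s^T$ the integrands are bounded. By \eqref{eq:Rsmall} and
\eqref{eq:conv},
\[
\limsup_{s\to0}s^{-T}\av{\psi(o)^2}\le TB+C\sum_{x\notin F}\phi_x^{21/20}.
\]
The node $o$ is not active, so it can be omitted from the sum in \eqref{eq:R}, and
hence from this one. Letting $F\uparrow V\setminus\{o\}$ and using \eqref{G}
completes the proof.
\end{proof}

\begin{remark}
On the regular tree of degree $c\ge3$, \eqref{eq:main} holds at every temperature.
For $T\ge T_*$, replace the exponent $12$ in $\Lambda$ by $p=3T+6$, and take
$u_x=\delta g_x^{1/(4p)}$ and $b=s^{-1/2}$. If $x'$ is at distance $j$ from the path
joining $y$ to $x$, then $g(y,x')g(x',x)=g(y,y)\,g_x(c-1)^{-2j}$. Since $u$ decays
geometrically along that path, \eqref{eq:3g} still holds for small $\delta$. For
small $s$ we have $u_x>sb$ throughout $\Lambda$. So there are no shallow active
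nodes, and Lemma~\ref{lem:wegner} is not needed. Using $\E[v_x;\tau_x\ge b]\le
Csb^{1-T}$, the boundary and off-diagonal terms are $O(s^{T+1/2-\varepsilon})$. The
diagonal terms are at most $Cs^Tg_x^{3/2}$. This gives \eqref{eq:Rsmall}, and the
rest of the proof is unchanged.
\end{remark}

\section{Dangling chains}\label{sec:chains}

Take a random $3$-regular graph and attach to each node $y$ a chain of $n_y\ge0$ new
nodes. The lengths are independent, with
\[
\Pp(n_y\ge n)=\frac{\eta_0}{n\log^2(n+1)}\qquad(n\ge1)
\]
for a small constant $\eta_0>0$. Their mean is finite. By decreasing $\eta_0$, the
fraction of nodes that lie in chains can be made as small as we like.

The local limit $\mathcal C$ of these networks is a transient unimodular tree with
degrees at most four. It consists of a $3$-regular backbone with chains attached.
The root lies at some backbone node or in its chain, and all the other lengths are
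independent with the law above. By Proposition~\ref{prop:trees},
Theorem~\ref{thm:law} applies to $\mathcal C$.

\begin{theorem}\label{thm:chains}
Almost surely, $\mathcal C$ has the following property. For every node $o$, every
$\tau\ge1$, every $T>1$ and every
\[
a>1+\frac1{2\min(T,2)},
\]
no bound $\rho(d\lambda|\tau)\le C|\lambda|^a\,d\lambda$ holds in a neighbourhood of
zero. In particular, for every $T>T_*$ the local DOS is not $O(|\lambda|^T)$, and
the exponent in Theorem~\ref{thm:law}(ii) cannot be increased.
\end{theorem}

\begin{proof}
\emph{Long chains near $o$.} Let $r$ be the distance of a backbone node $y$ from a
fixed backbone node. The sum of $\Pp(n_y\ge2^r/r^2)$ over $y$ diverges. So almost
surely infinitely many $y$ satisfy $n_y\ge2^r/r^2$, and we fix such a network.
Dangling chains carry no current, so $g(y,y)=2/3$ and $g(o,y)\asymp2^{-r}$. There
are thus chains of arbitrarily large length $n=n_y$, not containing $o$, with
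\begin{equation}\label{eq:near}
g(o,y)\ge\frac1{Cn\log^2n}.
\end{equation}

\emph{A lower bound on the spectral weight.} Number the nodes of such a chain
$1,\dots,n$, starting next to $y$. Let $\varphi\ge0$ be the slowest mode of the
chain with absorption at $y$, and let $\sigma$ be its rate. Normalise it by
$\sum\tau_j\varphi_j^2=1$ and extend it by zero.

Let $\mathcal H=\bt^{-1}L$ act on $\ell^2(V,\bt)$ as the Friedrichs extension, with
scalar product $(\cdot,\cdot)_\tau$, and put $e_x=\delta_x/\tau_x$. Then
$(e_x,\mathcal H^{-1}e_{x'})_\tau=g(x,x')$. If $\mu$ is the spectral measure of
$e_o$, the local DOS in the variable $s=-\lambda$ is $\tau\,\E\mu$. We have
$(\mathcal H-\sigma)\varphi=-\varphi_1e_y$ and $\varphi(o)=0$, so
\[
\varphi_1\,g(o,y)=\sigma\,(e_o,\mathcal H^{-1}\varphi)_\tau .
\]
The weight $M(s)=1+(s-\sigma)^2/(\varphi_1^2s)$ satisfies
$(\varphi,M(\mathcal H)\varphi)_\tau=1+g(y,y)\le2$. The Cauchy--Schwarz inequality
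with this weight gives, for every realisation of the lifetimes,
\begin{equation}\label{eq:lorentz}
g(o,y)^2\le2\int\frac{\sigma^2\,\mu(ds)}{s\,\big[(s-\sigma)^2+\varphi_1^2s\big]}.
\end{equation}

\emph{Concentration of the rate.} We may assume $a<2$. Choose $\zeta$ with
\[
\frac1{\min(T,2)}<\zeta<\min(1,2a-2).
\]
Let $\bar\tau=T/(T-1)$ be the mean lifetime. The lifetimes have a finite moment of
order $1/\zeta\in(1,2)$. By the Marcinkiewicz--Zygmund law of large numbers, the
event
\[
\Omega=\Big\{\max_{j\le n}\Big|\sum_{i=j}^n(\tau_i-\bar\tau)\Big|\le n^\zeta\Big\}
\]
has probability at least $1/2$ for large $n$. On $\Omega$, summation by parts gives,
for every function $\xi$ on the chain with $\xi_0=0$,
\[
\Big|\sum_j(\tau_j-\bar\tau)\xi_j^2\Big|
\le n^\zeta\sum_j|\xi_j^2-\xi_{j-1}^2|
\le2n^{1+\zeta}\sum_j(\xi_j-\xi_{j-1})^2 .
\]
Let $s_n=4\bar\tau^{-1}\sin^2\frac{\pi}{4n+2}\asymp n^{-2}$ be the slowest rate when
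all lifetimes equal $\bar\tau$. The variational principle gives
$|1/\sigma-1/s_n|\le2n^{1+\zeta}$. Hence
\[
|\sigma-s_n|\le\Delta\,s_n,\qquad\Delta=Cn^{\zeta-1}.
\]
Moreover $\varphi$ is concave along the chain, so $\varphi_j\le j\varphi_1$. Its
normalisation then gives $\varphi_1^2\ge1/(Cn^3)$ on $\Omega$.

\emph{Averaging.} On $\Omega$, the integrand in \eqref{eq:lorentz} is bounded by a
deterministic function. It is at most $Cn^3$ when $|s-s_n|\le2\Delta s_n$, and at
most $Cs_n^2/[s(s-s_n)^2]$ otherwise. Suppose that $\E\mu(ds)\le Cs^a\,ds$ near
zero. Taking the expectation of \eqref{eq:lorentz} on $\Omega$ yields
\[
g(o,y)^2\le C\Big(n^3\Delta\,s_n^{1+a}+\frac{s_n^a}{\Delta}+s_n^2\Big)
\le Cn^{\zeta-2a},
\]
where we used $a<2$ and $\zeta>1/2$. Since $\zeta-2a<-2$, this contradicts
\eqref{eq:near} for large $n$.
\end{proof}

The same network shows why the theorems are stated node by node. A root in the outer
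half of a chain of length $n$ has $B\ge C^{-1}n^{1+T}$. The probability of such a
root is of order $n\,\Pp(n_y=n)$, so the average of $B$ over roots is infinite. By
Theorem~\ref{thm:law} and Fatou's lemma, the node average of the local DOS is not
$O(|\lambda|^T)$ even for $T<T_*$. A similar domination of an average by rare nodes
was observed for the simple random walk in \cite[\S4.4]{Lee}.

\section{Return probability}\label{sec:return}

For $T$ slightly above $T_*$ the peaks of section~\ref{sec:chains} are high, but
they carry little weight. As a result the two laws in \eqref{eq:law} are not
equivalent.

\begin{proposition}\label{prop:return}
If \eqref{G} holds and $T<3/2$, then
\[
P_\tau(t)=\big(1+o(1)\big)\,T\,\Gamma(1+T)\,B\,\tau\,t^{-1-T}.
\]
Thus on $\mathcal C$, for $T_*<T<3/2$, the second law in \eqref{eq:law} holds and
the first fails.
\end{proposition}

\begin{proof}
For $T\le1$, take the Laplace transform of \eqref{eq:main}. Let $1<T<3/2$, and let
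$p_t$ be the transition kernel of $Y$.

We first bound $p_t(o,o)$. The function $p_t(x,\cdot)$ has sum at most one, so it is
at most $1/n$ somewhere within distance $n$ of $x$. Its energy is at most
$p_t(x,x)/t$. Hence $p_t(x,x)\le2/n+n/t$, which gives the standard bound
$p_t(x,x)\le Ct^{-1/2}$. By interpolation,
$\|e^{-tL}\|_{p\to2}^2\le Ct^{1/2-1/p}$ for $1<p<2$. Applying this to $g(o,\cdot)$
gives
\[
\int_t^\infty(r-t)\,p_r(o,o)\,dr=\|e^{-tL/2}g(o,\cdot)\|_2^2
\le C_\varepsilon t^{-1/2+\varepsilon}.
\]
In particular $\int_0^\infty t^Tp_t(o,o)\,dt<\infty$.

Define a measure $Q$ on closed paths as follows. Run $Y$ from $o$ for a time $U$,
restrict to $Y_U=o$, and integrate over $U>0$. We have just shown that
$\int U^TdQ<\infty$. Let $\ell_x$ be the time that a path spends at $x$, and put
$S=\sum_x\tau_x\ell_x$. The trap dynamics is a time change of $Y$, so
\[
\int_t^\infty P_\tau(r)\,dr=\tau\int\Pp(S>t)\,dQ .
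\]
For a fixed path, $S$ is a finite sum of independent terms with power law tails,
plus a constant. Therefore $t^T\Pp(S>t)\to\sum_{x\ne o}\ell_x^T$
\cite[VIII.8]{Feller}. By convexity,
\[
\Pp(S>t)\le\frac2t\sum_x\frac{\ell_x}U\,\E\Big(U\tau_x-\frac t2\Big)_+\le C(U/t)^T,
\]
so dominated convergence applies. The rank-one resolvent formula gives
\[
\int(1-e^{-r\ell_x})\,dQ=\frac{r\,g(o,x)^2}{1+r\,g(x,x)},
\]
and hence $\int\ell_x^T\,dQ=\Gamma(1+T)\,g(o,x)^2g(x,x)^{T-1}$. Thus
$t^T\int_t^\infty P_\tau\to\tau\,\Gamma(1+T)B$. Since $P_\tau$ is decreasing, the
monotone density theorem finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:end}

On transient unimodular trees of finite mean degree, the single trap picture of
\cite{MKS} gives the exact leading term of the local DOS at each node for $T<T_*$.
The trap has to be allowed at any distance from the node. This range contains the
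whole glass phase and extends some way above it. At higher temperatures the disorder
can be too weak to broaden the resonances of the network itself. For $T<2$, the
supremum of the exponents $a$ for which $\rho(\lambda|\tau)=O(|\lambda|^a)$ holds
almost surely on all these networks is
\[
\min\Big(T,\ 1+\frac1{2T}\Big).
\]
It is largest at $T_*$ and decreases on further heating.

Two questions remain. At $T=T_*$ we have determined this supremum, but not whether
\eqref{eq:main} holds. For $T\ge2$, Theorem~\ref{thm:chains} shows that the supremum
is at most $5/4$, and we have not proved a matching upper bound on the local DOS.

\begin{thebibliography}{99}

\bibitem{Bouchaud} J.-P.~Bouchaud. Weak ergodicity breaking and aging in disordered
systems. \emph{J. Phys. I}, 2:1705--1713, 1992.

\bibitem{BF} A.~Bovier and A.~Faggionato. Spectral characterization of aging: the
REM-like trap model. \emph{Ann. Appl. Probab.}, 15:1997--2037, 2005.

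\bibitem{MKS18} R.~G.~Margiotta, R.~K\"uhn and P.~Sollich. Spectral properties of
the trap model on sparse networks. \emph{J. Phys. A}, 51:294001, 2018.

\bibitem{MKS} R.~G.~Margiotta, R.~K\"uhn and P.~Sollich. Glassy dynamics on
networks: local spectra and return probabilities. arXiv:1906.07434, 2019.

\bibitem{ACK} S.~Andres, D.~A.~Croydon and T.~Kumagai. Heat kernel fluctuations and
quantitative homogenization for the one-dimensional Bouchaud trap model.
arXiv:2310.11115, 2023.

\bibitem{BBHK} N.~Berger, M.~Biskup, C.~E.~Hoffman and G.~Kozma. Anomalous
heat-kernel decay for random walk among bounded random conductances.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 44:374--392, 2008.

\bibitem{HMT} M.~Heydenreich, P.~M\"uller and S.~Terveer. Return probability on
Bienaym\'e--Galton--Watson trees and spectral asymptotics of sparse
Erd\H{o}s--R\'enyi random graphs. arXiv:2603.00344, 2026.

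\bibitem{Lee} J.~R.~Lee. Conformal growth rates and spectral geometry on
distributional limits of graphs. arXiv:1701.01598, 2017.

\bibitem{JS} T.~Jonsson and S.~\"O.~Stef\'ansson. The spectral dimension of random
brushes. arXiv:0709.3678, 2007.

\bibitem{Wegner} F.~Wegner. Bounds on the density of states in disordered systems.
\emph{Z. Phys. B}, 44:9--15, 1981.

\bibitem{SW} B.~Simon and T.~Wolff. Singular continuous spectrum under rank one
perturbations and localization for random Hamiltonians.
\emph{Comm. Pure Appl. Math.}, 39:75--90, 1986.

\bibitem{CH} J.-M.~Combes and P.~D.~Hislop. Localization for some continuous, random
Hamiltonians in $d$-dimensions. \emph{J. Funct. Anal.}, 124:149--180, 1994.

\bibitem{Chul} V.~Chulaevsky. On resonances in disordered multi-particle systems.
\emph{C. R. Math. Acad. Sci. Paris}, 350:81--85, 2012.

\bibitem{EK} A.~Elgart and A.~Klein. Ground state energy of trimmed discrete
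Schr\"odinger operators and localization for trimmed Anderson models.
\emph{J. Spectr. Theory}, 4:391--413, 2014.

\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}.
Cambridge University Press, 2016.

\bibitem{AL} D.~Aldous and R.~Lyons. Processes on unimodular random networks.
\emph{Electron. J. Probab.}, 12:1454--1508, 2007.

\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its
Applications}, volume II, second edition. Wiley, 1971.

\bibitem{KPP} M.~Keller, Y.~Pinchover and F.~Pogorzelski. Optimal Hardy inequalities
for Schr\"odinger operators on graphs. \emph{Comm. Math. Phys.}, 358:767--790, 2018.

\end{thebibliography}

\appendix

\section{Spectral averaging}\label{app:avg}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Fix all variables except $\tau_x$. We have
\[
\sum_\alpha\frac{\psi_\alpha(x)^2}{s_\alpha-s}=G_{xx}=\frac1{\Sigma_x(s)-s\tau_x}.
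\]
So the measure $\sum_\alpha\psi_\alpha(x)^2\delta(s-s_\alpha)$ has its atoms at the
solutions of $\Sigma_x(s)=s\tau_x$, with weights $1/(\tau_x-\Sigma_x'(s))$. Change
variables from $\tau_x=\Sigma_x(s)/s$ to $s$. The Jacobian is
$(\tau_x-\Sigma_x'(s))/s$, so the averaged measure has density
$\rho_\tau(\Sigma_x/s)/s=f(\Sigma_x)$. Outside finitely many rates, the matrix with
row and column $x$ deleted is invertible. The mode is then proportional to
$G_{\cdot x}/G_{xx}$. This proves \eqref{eq:one}.

For \eqref{eq:cauchy}, let $G$ be the resolvent at $q=0$. The $zz$ entry of the
perturbed resolvent is $1/(G_{zz}^{-1}-q)$. The same argument applies, with the
change of variables $q=1/G_{zz}(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
By Lemma~\ref{lem:one}, the measures $\av{\psi(x)\psi(x')}$ with $x,x'\in A$ have
densities. A bound for each fixed rational vector $a$ therefore holds, at almost
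every $s$, for all $a$ simultaneously. So we may take $a$ independent of $s$, with
$\|a\|_1=1$. Put $\eta=\|a\|_\infty^{1/3}\le1$, so that $\|a\|_2^2\le\eta^3$.

The density $\rho_\tau$ jumps at $\tau=1$, and we first split off this edge. Given
the lifetimes, mark each $x\in A$ independently with probability $1-\omega(\tau_x)$,
where $\omega(\tau)=\min\{1,(\tau-1)/\eta\}^2$. Each node is marked with probability
of order $\eta$. Given the marks, the lifetimes are still independent. A marked
lifetime has density at most $C/\eta$. An unmarked one has an absolutely continuous
density $\pi_1\propto\omega\rho_\tau$, with $\int(\pi_1')^2/\pi_1\le C/\eta$. Write
$a=a'+a''$, with $a'$ supported on the marked nodes and $a''$ on the others.

Given the marks, the Cauchy--Schwarz inequality and Lemma~\ref{lem:one} give
$\av{(a',\psi)^2}\le C\|a'\|_1^2/(s\eta)$. Moreover
$\E\|a'\|_1^2\le C(\eta^2+\eta\|a\|_2^2)$. The marked nodes thus contribute at most
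$C\eta/s$.

For the unmarked nodes, put $W=\mathrm{diag}(|a''_x|)$ and move the lifetimes along
a line $\bt+tW$, keeping them positive. The rates and modes can be chosen analytic
in $t$, and
\[
\frac{ds_\alpha}{dt}=-s_\alpha\,(\psi_\alpha,W\psi_\alpha).
\]
Modes with $W\psi=0$ have $(a'',\psi)=0$ and can be ignored. The modes that cross a
given rate $s>0$ are mutually $W$-orthogonal. For crossings at different $t$, this
follows by subtracting the eigenvalue equations. For crossings at the same $t$, it
follows by differentiating them. Changing variables from $t$ to $s$ and using
Bessel's inequality, we obtain
\begin{equation}\label{eq:line}
\int dt\sum_\alpha(a'',\psi_\alpha)^2\delta(s-s_\alpha)
=\frac1s\sum_{\rm crossings}\frac{(a'',\psi)^2}{(\psi,W\psi)}
\le\frac{\|a''\|_1}s\le\frac1s .
\end{equation}

Let $\Pi$ be the joint density of the unmarked lifetimes. On each line, its maximum
is at most $\int|\partial_t\Pi|\,dt$. Integrating \eqref{eq:line} over all parallel
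lines gives
\[
\av{(a'',\psi)^2}\le\frac1s\,\E\Big|\sum_x|a''_x|\,\frac{\pi_1'}{\pi_1}(\tau_x)\Big|
\le\frac Cs\,\frac{\|a\|_2}{\sqrt\eta}\le\frac{C\eta}s .
\]
The second inequality holds because the summands are independent and have mean zero.
Adding the two contributions proves the lemma.
\end{proof}

\section{Green function of unimodular trees}\label{app:trees}

Here we prove Proposition~\ref{prop:trees}. We start from a Hardy inequality,
obtained from the square root of the Green function as in \cite{KPP}. On a tree it
yields a weight that does not depend on the root.

Consider a transient tree. For a node $x$ of degree at least two, let $h_2(x)$ be
the second smallest of the numbers $h(x',x)$ with $x'\sim x$, counted with
multiplicity. Put
\[
w(x)=\tfrac12\big(1-\sqrt{h_2(x)}\big)^2,
\]
and let $w=0$ at leaves and on trees that are not transient. We claim that
\begin{equation}\label{eq:hardy}
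\En(\varphi)\ge\sum_xw(x)\varphi(x)^2\qquad\text{for finitely supported }\varphi .
\end{equation}
For neighbours $x,x'$ put $r_{xx'}=\sqrt{g(o,x')/g(o,x)}$. The inequality
$2\varphi(x)\varphi(x')\le r_{xx'}\varphi(x)^2+r_{x'x}\varphi(x')^2$ gives
\[
\En(\varphi)\ge\sum_x\varphi(x)^2\sum_{x'\sim x}(1-r_{xx'}).
\]
Write $1-r=\frac12(1-r^2)+\frac12(1-r)^2$. The first terms have a nonnegative sum
over $x'$, since $g(o,\cdot)$ is superharmonic. For every neighbour $x'$ except the
one towards $o$, we have $r_{xx'}^2=h(x',x)$. This proves \eqref{eq:hardy}.

The weight $w$ is not identically zero. Otherwise each node $x$ would have at most
one neighbour with $h(x',x)<1$. The unit current leaving $o$ would then never split.
So $g(o,\cdot)$ would drop by one across each edge of an infinite ray, contradicting
its positivity.

Apply \eqref{eq:hardy} to $\varphi=\min(g_D(x,\cdot),r)$, where $g_D=L_D^{-1}$ and
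$r>0$. Truncation is monotone and $1$-Lipschitz, so
$\En(\varphi)\le(\varphi,Lg_D(x,\cdot))=\varphi(x)\le r$. Letting $D\uparrow V$
gives
\[
\sum_{x':\,g(x,x')>r}w(x')\le\frac1r .
\]
The mass transport identity \eqref{eq:mtp} now yields, for $p>1$,
\begin{align*}
\E\Big[w(o)\sum_x\min\big(k_xg(o,x),1\big)^p\Big]
&=\E\sum_xw(x)\min\big(k_og(o,x),1\big)^p\\
&\le\E\int_0^1pr^{p-1}\,\frac{k_o}r\,dr=\frac p{p-1}\,\E k_o<\infty .
\end{align*}
Hence \eqref{G} holds almost surely on the event $w(o)>0$. By \eqref{eq:mtp} again,
almost surely it holds at every node where $w>0$. A transient tree has such a node,
and \eqref{G} does not depend on the choice of node. This proves the proposition.

\end{document}
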